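\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\su}{\mathfrak{su}}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ad}{ad}

\title{Almost Every Finitely Supported Real Distribution Is Entropic Symmetrization Resistant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A random variable $X$ is entropic symmetrization resistant if every independent $Y$ making $X+Y$ symmetric has $H(Y)\ge H(X)$. Madiman and Pollard proved this for asymmetric Bernoulli variables. We prove it for every discrete law on an abelian group whose atoms are affinely independent over $\Z$, with the single exception of the fair coin. In fact every symmetrizer is majorized by $X$. Thus for $n\ge3$ and almost every choice of $n$ real numbers, all laws with these atoms are resistant. For each fixed finite mass vector other than $(\frac12,\frac12)$, resistance persists on $B_h$ sets with $h$ large enough. We then treat nonabelian groups. On a nontrivial compact connected Lie group, all laws on generic finite supports, fair coins excepted, are resistant if and only if the group is not strongly real and its Lie algebra is not a sum of copies of $\su(2)$. On the symmetric group $S_N$ no two-point law is resistant, but for fixed $n\ge3$ the uniform law on $n$ random permutations is resistant with probability tending to one.
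\end{abstract}

\section{Introduction}

One way to measure the asymmetry of a probability distribution is to ask how much independent noise is needed to remove it. Subtracting an independent copy always produces a symmetric law. For some distributions there is nothing cheaper, and we would like to know which ones these are.

Let $G$ be a locally compact group, and let $H$ denote Shannon entropy, with $H=\infty$ for laws that are not discrete.

\begin{definition}[\cite{KMSVV,MP}]
A \emph{symmetrizer} of a $G$-valued random variable $X$ is a random variable $Y$, independent of $X$, such that $YX$ and $(YX)^{-1}$ have the same law. We call $X$, or its law, \emph{entropic symmetrization resistant}, or just \emph{resistant}, if $H(Y)\ge H(X)$ for every symmetrizer $Y$.
\end{definition}

Kagan, Mallows, Shepp, Vanderbei and Vardi \cite{KMSVV} posed the problem on $\R$ with variance in place of entropy, and used linear programming duality to show that asymmetric two-point laws resist. Pal \cite{Pal} found another proof through Skorokhod embedding. Madiman and Pollard \cite{MP} introduced the entropic problem and solved it for the same laws. They also proved $H(Y)\ge H(X)/d$ for laws on the $d$-dimensional hypercube with asymmetric marginals, classified the resistant laws on $\Z_3$ and $\Z_4$, and asked about nonabelian groups, in particular symmetric groups. Li \cite{Li} proved resistance, in the stronger form of majorization, for exponential laws (with differential entropy) and for geometric laws (against integer-valued symmetrizers).

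These results might suggest that resistance belongs to a few special families. We show that among finitely supported laws on the line it is the rule.

Let $p_1\ge p_2\ge\dots>0$ be the masses of a discrete law. Let $P_m$ be the sum of the first $m$ of them, with $P_m=1$ if there are fewer than $m$. We call $p=(\frac12,\frac12)$ the \emph{fair coin}. A law $\nu$ is \emph{majorized} by $p$, written $\nu\prec p$, if
\[
\nu(T)\le P_{|T|}\qquad\text{for every finite set }T .
\]
This implies $H(\nu)\ge H(p)$, and likewise for every R\'enyi entropy. Points $x_1,x_2,\dots$ of an abelian group are \emph{affinely independent} if there is no nontrivial finite integer relation $\sum k_ax_a=0$ with $\sum k_a=0$.

Our main result is the following.

\begin{theorem}\label{thm:main}
Let $X$ be a discrete random variable in an abelian group. Suppose that its atoms are affinely independent and that its mass vector $p$ is not the fair coin. Then the law of every symmetrizer $Y$ is majorized by $p$, and so $H(Y)\ge H(X)$. If $X$ has finitely many atoms, equality holds if and only if $Y$ has the law of $s-X$ for some $s$ with $2s=0$.
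\end{theorem}

Two distinct reals are affinely independent, so this contains the Bernoulli theorem of \cite{MP}. For laws on the vertices of a simplex in $\R^d$ it replaces the constant $1/d$ by the sharp constant $1$. Since affinely dependent tuples lie in countably many proper subspaces, we also obtain:

\begin{corollary}
Let $n\ge3$ and $d\ge1$. For Lebesgue-almost every $(x_1,\dots,x_n)\in(\R^d)^n$, every law whose atoms are $x_1,\dots,x_n$ is resistant, and its reflection is its only minimum-entropy symmetrizer.
\end{corollary}

In a finite group no two points are affinely independent, but it suffices to exclude short relations. Recall that $\{x_a\}$ is a \emph{$B_h$ set} if it satisfies no relation as above with $\sum|k_a|\le2h$.

\begin{theorem}\label{thm:Bh}
For every finite mass vector $p$ other than the fair coin there is an $h=h(p)$ such that, in every abelian group, every law with masses $p$ on a $B_h$ set is resistant. In particular, if the masses $p$ are placed at independent uniform points of $\Z_N$, the resulting law is resistant with probability $1-O_p(1/N)$.
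\end{theorem}

For nonabelian groups the answer depends on the group. Call $G$ \emph{strongly real} if for every $w\in G$ there is a $u\in G$ with $u^2=1$ and $uwu^{-1}=w^{-1}$.

\begin{theorem}\label{thm:Lie}
Let $G$ be a nontrivial compact connected Lie group with Lie algebra $\g$. The following are equivalent:
\begin{enumerate}[(i)]
\item For every $n\ge2$ and Haar-almost every $x\in G^n$, every law with atoms $x_1,\dots,x_n$, other than the fair coin, is resistant.
\item $G$ is not strongly real, and $\g$ is not a direct sum of copies of $\su(2)$.
\end{enumerate}
Moreover, whenever $\g$ is not such a sum and $n\ge3$, the uniform law on almost every $n$-tuple is resistant.
\end{theorem}

For example, (i) holds for tori, $U(d)$, $SU(d)$ with $d\ge3$, $Sp(d)$ with $d\ge2$, and $SO(4k+2)$. It fails for $SU(2)$, $SO(2k+1)$ and $SO(4k)$.

\begin{theorem}\label{thm:SN}
No two-point law on the symmetric group $S_N$ is resistant. For each fixed $n\ge3$, the uniform law on $n$ independent uniformly random permutations is resistant in $S_N$ with probability tending to $1$ as $N\to\infty$.
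\end{theorem}

All four theorems rest on one inequality in $\Z^n$, Theorem~\ref{thm:lattice}, where the atoms are the basis vectors $e_a$. To bound the mass of a set $T$, we merge two atoms whenever two points of $T$ differ by $e_a-e_b$. This removes a point of $T$ at the cost of one atom. If a single point remains, we project to $\Z$ and use a renewal sequence. If several remain, they interact only weakly, and we construct dual certificates.

The use of duality comes from \cite{KMSVV}, and the decomposition into cosets from \cite{MP}. Majorization and inversion of the convolution were used for this problem in \cite{Li}. Our treatment of equality follows the factorization argument known from reconstruction of signals from their phase \cite{HLO}.

Section~\ref{sec:lattice} sets up the problem in $\Z^n$, and Section~\ref{sec:simplex} proves the main inequality. Section~\ref{sec:abelian} treats abelian groups and Section~\ref{sec:nonabelian} nonabelian groups. Section~\ref{sec:remarks} discusses the limits of the results.

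\section{Symmetrization in $\Z^n$}\label{sec:lattice}

\subsection{General observations}

In this section and the next, $p=(p_1,\dots,p_n)$ is finite. We call the elements of $[n]=\{1,\dots,n\}$ \emph{labels}, and write $p(L)=\sum_{a\in L}p_a$. Let $\T$ be the unit circle. For a probability mass function (PMF) $f$ on $\Z^n$ and $z\in\T^n$, put $\hat f(z)=\sum_sf(s)z^s$ and $\hat p(z)=\sum_ap_az_a$.

It is convenient to treat the laws of $Y$ and $-Y$ as two separate unknowns.

\begin{definition}
A pair $(f,g)$ of PMFs on $\Z^n$ is \emph{balanced} if
\begin{equation}\label{eq:bal}
\sum_ap_af(w-e_a)=\sum_ap_ag(w+e_a)\qquad\text{for all }w\in\Z^n,
\end{equation}
and both $\hat f$ and $\hat g$ vanish at every zero of $\hat p$ in $\T^n$.
\end{definition}

The next lemma is the reason for excluding the fair coin.

\begin{lemma}\label{lem:zeros}
If $p$ is not the fair coin, every pair of PMFs satisfying \eqref{eq:bal} is balanced.
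\end{lemma}

\begin{proof}
For $n\le2$ there are no zeros. Let $n\ge3$ and $\hat p(z)=0$. Equation \eqref{eq:bal} says that $\hat f\hat p=\hat g\,\overline{\hat p}$ on $\T^n$. If we rotate $z_a$ alone through an angle tending to zero, then $\hat p/\overline{\hat p}\to-z_a^2$. Hence $\hat g(z)=-z_a^2\hat f(z)$ for every $a$.

Suppose $\hat f(z)\ne0$. Then all the $z_a^2$ agree, so $z_a=z_b$ for some $a\ne b$. Rotate these two coordinates through small nonzero angles $\alpha$ and $-\beta$ with $p_a\sin\alpha=p_b\sin\beta$. Then $\hat p$ becomes a nonzero real multiple of $z_a$. Letting $\alpha\to0$ gives $\hat g(z)=+z_a^2\hat f(z)$, a contradiction. So $\hat f(z)=\hat g(z)=0$.
\end{proof}

A partition of the labels into $n'$ blocks defines a homomorphism $\Z^n\to\Z^{n'}$ that adds the coordinates within each block. We call this \emph{merging}. Directly from the definition, the image of a balanced pair is balanced for the vector of block masses.

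For bounded $\Psi:\Z^n\to\R$, define
\[
\Psi^+(s)=\sum_ap_a\Psi(s+e_a),\qquad \Psi^-(y)=\sum_ap_a\Psi(y-e_a).
\]
We call $\Psi^-(y)$ the \emph{load} at the site $y$.

\begin{lemma}[Duality]\label{lem:dual}
Let $(f,g)$ be balanced. If $\Psi^+\ge\mathbf 1_T$ and all loads are at most $\lambda$, then $f(T)\le\lambda$.
\end{lemma}

\begin{proof}
Multiplying \eqref{eq:bal} by $\Psi(w)$ and summing gives $\sum f\Psi^+=\sum g\Psi^-$.
\end{proof}

\subsection{A renewal bound}

\begin{lemma}\label{lem:renewal}
Let $(f,g)$ be balanced, and let $\pi:\Z^n\to\Z$ be a homomorphism with all $\pi e_a\ge0$. Put $q_j=p(\{a:\pi e_a=j\})$, and suppose that either $q_0\ge q_1\ge\cdots$ or $q_0\ge\frac12$. Define $v_0,v_1,\dots$ by
\[
\sum_{j=0}^kq_jv_{k-j}=q_0\qquad(k\ge0).
\]
Then $0\le v_k\le v_0=1$, and the image $\bar f$ of $f$ under $\pi$ satisfies
\[
\sum_{k\ge0}v_k\bar f(c+k)\le q_0\qquad\text{for all }c\in\Z .
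\]
In particular $\bar f(c)\le q_0$, and $\bar f(c)+\bar f(c+k)\le q_0(2-v_k)$ for $k\ge1$.
\end{lemma}

\begin{proof}
If $q$ is nonincreasing, then $q_0v_k=\sum_{j=1}^k(q_{j-1}-q_j)v_{k-j}$ for $k\ge1$. Hence $v\ge0$, and the defining relation gives $v\le1$. If $q_0\ge\frac12$, the bounds $0\le v_k\le1$ follow by induction from the defining relation.

Put $u(k)=v_k/q_0$ for $k\ge0$ and $u(k)=0$ otherwise. With $\bar g$ the image of $g$, set
\[
A(c)=\sum_ku(k)\bar f(c+k),\qquad B(c)=\sum_ku(k)\bar g(c-k),\qquad D(c)=A(c)+B(c-1)-1 .
\]
Since $B\ge0$, it suffices to show that $D=0$.

We have $\sum_jq_jA(c+j)=\bar f([c,\infty))$ and $\sum_iq_iB(c-i)=\bar g((-\infty,c])$. By \eqref{eq:bal}, the expressions $\sum_iq_i\bar f(\cdot-i)$ and $\sum_jq_j\bar g(\cdot+j)$ define the same PMF $\bar W$. Therefore
\[
\sum_{i,j}q_iq_jD(c+j-i)=\bar W([c,\infty))+\bar W((-\infty,c-1])-1=0 .
\]
A bounded solution of this recurrence has the form $D(c)=\sum_\zeta\kappa_\zeta\zeta^{-c}$, where $\zeta$ runs over the zeros of $\sum q_j\zeta^j$ in $\T$. None of these zeros equals $1$, and $A(c)\to0$ as $c\to\infty$. Hence
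\[
\kappa_\zeta=\lim_{M\to\infty}\frac1M\sum_{c=1}^MB(c-1)\zeta^c .
\]
Because $u$ is bounded, dominated convergence shows that the last average equals
\[
\Big(\sum_y\bar g(y)\zeta^y\Big)\cdot\frac1M\sum_{c=1}^Mu(c-1)\zeta^c+o(1).
\]
The first factor is $\hat g(z)$ for $z_a=\zeta^{\pi e_a}$, and it vanishes since $\hat p(z)=0$. So every $\kappa_\zeta$ is zero. For the final assertion, add $\bar f(c)+v_k\bar f(c+k)\le q_0$ to $(1-v_k)\bar f(c+k)\le(1-v_k)q_0$.
\end{proof}

\begin{corollary}\label{cor:collapse}
Let $(f,g)$ be balanced. If some merging with blocks of size at most $m$ sends $T$ to a single point, then $f(T)\le P_m$. In particular $\max f\le p_1$.
\end{corollary}

\begin{proof}
Send the blocks to $0,1,2,\dots$ in order of decreasing mass, and apply Lemma~\ref{lem:renewal}.
\end{proof}

\section{Symmetrization resistance on the simplex}\label{sec:simplex}

Throughout this section $(f,g)$ is balanced.

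\subsection{Separated sets}

Call a finite set $T\subset\Z^n$ \emph{separated} if no two of its points differ by a vector $e_a-e_b$. Equivalently, the points $t+e_a$ with $t\in T$ and $a\in[n]$ are all distinct.

A site $y$ is \emph{adjacent} to $t$ if $y=t+e_a+e_b$, where $a=b$ is allowed. We then write $L(t,y)=\{a,b\}$. Let $N(y)$ be the set of points of $T$ adjacent to $y$, and call $y$ \emph{shared} if $|N(y)|\ge2$. Separation has two consequences.
\begin{enumerate}
\item[(S1)] The sets $L(t,y)$, $t\in N(y)$, are pairwise disjoint.
\item[(S2)] If $t\ne t'$ lie in $N(y)$, then $y$ is their coordinatewise maximum and $L(t,y)=\{a:t'_a>t_a\}$. In particular, two points of $T$ share at most one site.
\end{enumerate}
Indeed, a common label would make $t-t'$ a difference of two basis vectors. So the nonnegative vectors $y-t$ and $y-t'$ have disjoint supports.

For $T'\subseteq T$ let $c_{T'}(y)=\sum_{t\in T'\cap N(y)}|L(t,y)|$. We call $c_T(y)$ the number of labels at $y$.

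Suppose we are given numbers $\psi(t,a)\ge0$ with $\sum_ap_a\psi(t,a)\ge1$ for every $t\in T$. Define $\Psi(t+e_a)=\psi(t,a)$, and $\Psi=0$ elsewhere. Then $\Psi^+\ge\mathbf 1_T$. The contribution of $t$ to the load at $t+e_a+e_b$ is
\begin{equation}\label{eq:load}
p_b\psi(t,a)+p_a\psi(t,b)\quad\text{if }a\ne b,\qquad\qquad p_a\psi(t,a)\quad\text{if }a=b .
\end{equation}
For $\psi\equiv1$, the load at $y$ is at most $P_{c_T(y)}$ by (S1). This gives $f(T)\le P_{2|T|}$, and our task is to remove the factor $2$.

\begin{lemma}\label{lem:count}
Let $T$ be separated with $|T|=m\le n$, and let $0\le j\le m$. Suppose that
\[
\sum_y(c_{T'}(y)-j)_+\le(m-j)|T'|\qquad\text{for all }T'\subseteq T .
\]
Then $f(T)\le P_m$.
\end{lemma}

\begin{proof}
Let $W(w)$ be the common value in \eqref{eq:bal}, and consider the numbers
\[
\frac{p_af(t)\;p_bg(t+e_a+e_b)}{W(t+e_a)},
\]
with $0/0=0$. Their sum over $a,b$ is $f(t)$, and each is at most $\min\{p_af(t),\,p_bg(t+e_a+e_b)\}$. Writing $T_\tau=\{t\in T:f(t)>\tau\}$, we obtain
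\[
f(T)\le\sum_y\sum_{t\in N(y)}p(L(t,y))\min\{f(t),g(y)\}\le\int_0^\infty\sum_{y:\,g(y)>\tau}P_{c_{T_\tau}(y)}\,d\tau .
\]
Put $\gamma=P_m-(m-j)p_m$. Since $p$ is nonincreasing, $P_c\le P_m+(c-m)p_m\le\gamma+p_m(c-j)_+$ for all $c$. The hypothesis now gives $f(T)\le\gamma+(m-j)p_mf(T)\le P_m$.
\end{proof}

\subsection{Three or more points}

\begin{lemma}\label{lem:three}
If $T$ is separated and $|T|=m\ge3$, then $f(T)\le P_m$.
\end{lemma}

\begin{proof}
We may assume $m<n$.

\emph{Step 1: some site $y$ is adjacent to all of $T$.} Write the points of $T$ as $y-e_{a_i}-e_{b_i}$. If all $2m$ labels are distinct, merge the $a_i$ into one block and the $b_i$ into another, and use Corollary~\ref{cor:collapse}. Otherwise use Lemma~\ref{lem:count} with $j=2$. By (S2) only $y$ contributes to the sum. Its contribution is at most $2k-2\le(m-2)k$ if $|T'|=k\in[m-1]$, and at most $2m-3\le(m-2)m$ if $T'=T$.

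From now on assume that no site is adjacent to all of $T$.

\emph{Step 2: $m\ge5$.} We use Lemma~\ref{lem:count} with $j=4$. Let $k=|T'|$ and $d_y=|N(y)\cap T'|$. Every integer $d\ge0$ satisfies $(2d-4)_+\le\frac23\binom d2$, so (S2) gives
\[
\sum_y(2d_y-4)_+\le\tfrac13k(k-1).
\]
This is at most $(m-4)k$ unless $k=m=5$. In that case, by (S2), the sites with $d_y\ge3$ consist of either one site with $d_y=4$ or at most two sites with $d_y=3$. The sum is then at most $4$.

\emph{Step 3: $m\in\{3,4\}$, with at most one heavy site.} Call a site \emph{heavy} if it has more than $m$ labels. If there is none, take $\psi\equiv1$. A heavy site is adjacent to exactly $m-1$ points, so for $m=4$ there is at most one.

Suppose $y_0$ is the only heavy site. Put $\xi=P_m-P_2$ and start from $\psi\equiv1$. When $1\notin L(t,y)$, we can \emph{relieve} $(t,y)$ as follows. Let $\eta=\min\{\xi,p(L(t,y))\}$. Multiply $\psi(t,a)$ by $1-\eta/p(L(t,y))$ for $a\in L(t,y)$, and increase $\psi(t,1)$ by $\eta/p_1$. This preserves $\sum_ap_a\psi(t,a)$ and lowers the load at $y$ by $\eta$. By \eqref{eq:load}, the load at another site $y'$ can increase only if $1\in L(t,y')$, and then by at most $\xi$.

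Choose $t\in N(y_0)$ with largest first coordinate. By (S2) we may relieve $(t,y_0)$. The load at $y_0$ becomes at most
\[
\max\{P_{2m-2}-\xi,\ P_{2m-4}\}\le P_m .
\]
Let $t'$ be the point of $T$ outside $N(y_0)$. The only shared site whose load can have increased is a site $y_1$ with $N(y_1)=\{t,t'\}$ and $1\in L(t,y_1)$. If such a site exists, then $t'$ has the largest first coordinate in $T$. We can therefore relieve $(t',y_1)$ without increasing the load at any shared site. Since $y_1$ is not heavy, its load is now at most $\max\{P_m,P_2+\xi\}=P_m$. Unshared sites have load at most $P_2+\xi$, so Lemma~\ref{lem:dual} applies.

\emph{Step 4: $m=3$, with two or more heavy sites.} Now $T=\{t,t+u,t+v\}$, where each of $u,v$ has two entries $1$, two entries $-1$, and no other nonzero entries. By Corollary~\ref{cor:collapse}, it suffices to partition the labels into blocks of size at most $3$ on each of which both $u$ and $v$ sum to zero. Let $S$ be the intersection of their supports.

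If some $a,b\in S$ satisfy $(u_a,v_a)=-(u_b,v_b)$, make $\{a,b\}$ a block. Two labels remain in each support. Use these two pairs as blocks if they are disjoint, and use their union otherwise.

If there are no such $a,b$, then one of the vectors, say $u$, is constant on $S$. Hence $|S|\le2$. Match the positive entries of $u$ with its negative entries; each pair contains at most one element of $S$. At least one of the two matchings for $v$ has the same property. The connected components of the union of the matchings have size at most $3$ and serve as blocks.
\end{proof}

\subsection{Two points}

\begin{lemma}\label{lem:two}
If $T=\{t,t'\}$ is separated, then $f(T)\le P_2$.
\end{lemma}

\begin{proof}
The choice $\psi\equiv1$ works unless there is a shared site whose labels have total mass greater than $P_2$. If that site has four labels, merge them into two pairs as in Step 1 above. So, after a translation, we may assume
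\[
t=-2e_a,\qquad t'=-e_c-e_d,
\]
where $a,c,d$ are distinct and $c<d$. The shared site is $0$. Put
\begin{gather*}
r_k=p_k/p_1,\qquad Z=1/p_1,\qquad B=1+r_2,\qquad \ell=r_a+r_c+r_d,\qquad \delta=\ell-B>0,\\
J=[n]\setminus\{a,c,d\},\qquad \rho=\sum_{j\in J}r_j,\qquad \Sigma=\sum_{j\in J}r_j^2 .
\end{gather*}
We must show that $Zf(T)\le B$. Any two labels have total weight at most $B$, so $\delta\le\min\{r_a,r_c,r_d\}\le r_2\le B/2$.

\emph{A signed certificate.} We claim that it suffices to find nonnegative vectors $\psi,\psi'\in\R^n$ and a number $\theta\ge0$ such that
\begin{enumerate}[(a)]
\item $\sum_kr_k\psi_k\ge Z$, and likewise for $\psi'$;
\item $r_j\psi_k+r_k\psi_j\le B$ for $j\ne k$ and $r_k\psi_k\le B$ for all $k$, and likewise for $\psi'$;
\item $r_a\psi_a+r_c\psi'_d+r_d\psi'_c-\theta\Sigma\le B$;
\item $\theta r_a\le\psi_a$, \ $\theta r_c\le\psi'_d$, \ $\theta r_d\le\psi'_c$, \ and $\theta\Sigma\le\delta$.
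\end{enumerate}
To see this, let $D(w)=\sum_{j\in J}\max\{-w_j,0\}$, and define
\[
\Psi(t+e_k)=\psi_k,\quad \Psi(t'+e_k)=\psi'_k,\quad \Psi(-e_j)=-\theta r_j\ \ (j\in J),\quad \Psi(w)=P_2\ \text{ if }D(w)\ge2,
\]
with $\Psi=0$ elsewhere. If $D(y)=0$, then $D(y-e_k)\le1$ for all $k$, and the load at $y$ is at most $P_2$ by (b) and (c). If $D(y)\ge1$, then every $\Psi(y-e_k)$ is at most $P_2$.

Next, $\Psi^+\ge1$ on $T$ by (a). A negative term occurs in $\Psi^+(s)$ only when $s=-e_j-e_k$ with $j\in J$. If $k\notin J$, then $Z\Psi^+(s)\ge r_j(\Psi(-e_k)-\theta r_k)\ge0$ by (d). If $k\in J$, the negative terms of $Z\Psi^+(s)$ total at most $\theta\Sigma\le B/2$ in absolute value. The labels outside $\{j,k\}$ contribute $B(1-p(\{j,k\}))$, which is at least $B/2$ because $p(\{j,k\})\le P_2<p(\{a,c,d\})$. Lemma~\ref{lem:dual} now proves the claim.

We distinguish six cases, assuming in each that the earlier ones do not apply.

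\emph{Case 1: $\Sigma\ge\delta$.} Take $\psi=\psi'\equiv1$ and $\theta=\delta/\Sigma$.

From now on $\Sigma<\delta\le1$. Thus $1\notin J$, so $a=1$ or $c=1$.

\emph{Case 2: $\rho\ge1$.} Let $\epsilon=(\delta-\Sigma)/(\ell-\Sigma)$ and $\theta=1-\epsilon$. Set
\[
\psi_a=\psi'_c=\psi'_d=\theta,\qquad \psi_j=\psi'_j=1+r_2-r_j\quad(j\in J),
\]
and let the other entries be $1$. Then (c) holds with equality, and (d) is clear. In (a), the entries in $J$ gain $\rho r_2-\Sigma\ge\delta-\Sigma$, while the lowered entries lose at most $\epsilon B\le\delta-\Sigma$. In both vectors the first entry is at most $1$, and the $k$th is at most $1+r_2-r_k$ for $k\ge2$. Since all $r_j\le1$, this gives (b).

From now on $\rho<1$. Let $b\ge b'$ be the weights $r_k$ of the two labels in $\{a,c,d\}\setminus\{1\}$.

\emph{Case 3: $\rho\ge1-b'$.} For $\zeta\in\T$ consider $|r_a+r_c\zeta+r_d\bar\zeta|$. At $\zeta=1$ it exceeds $\rho$. If $r_a\le r_c+r_d$, we can make the real part zero, and the modulus is then at most $r_c-r_d$. Otherwise $\zeta=-1$ gives $r_a-r_c-r_d$. Both values are at most $1-b'$, so the modulus equals $\rho$ for some $\zeta$.

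Hence $\hat p$ has a zero $z$ with $(z_a,z_c,z_d)=(1,\zeta,\bar\zeta)$ and all remaining coordinates equal. Since $z^t=z^{t'}=1$ and $\hat f(z)=0$, we get $f(T)\le\frac12$. This suffices because $Z=1+b+b'+\rho\le2B$.

From now on $R:=b'+\rho<1$.

\emph{Case 4: $b\ge\frac12$.} Merge $J$ with the label of weight $b'$. The three blocks have weights $1\ge x\ge x'$, where $x,x'$ are $b,R$ in some order. Send them to $0,1,2$ by a homomorphism $\pi$. Then $\pi t'-\pi t=3\pi e_a-3\in\{0,\pm3\}$. If the difference is zero, Lemma~\ref{lem:renewal} gives $Zf(T)\le1$. Otherwise we use
\[
v_1=1-x,\qquad v_2=1-xv_1-x'\le1-x',\qquad v_3=1-xv_2-x'v_1 ,
\]
and the same lemma gives
\[
Zf(T)\le2-v_3\le1+x+x'-2xx'=1+b+R(1-2b)\le B .
\]

\emph{Case 5: $b<\frac12$ and $c=1$.} Send $e_c,e_a,e_d$ to $0,1,2$, so that $t$ and $t'$ have the same image. If $r_a+\rho\le1$, send all of $J$ to $1$. Either the weights $(1,r_a+\rho,r_d)$ are nonincreasing, or the last two sum to less than $2r_d<1$. In both situations Lemma~\ref{lem:renewal} gives $Zf(T)\le1$.

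If $r_a+\rho>1$, then $r_a>r_d$ because $R<1$, and $\rho>\frac12$. Each label in $J$ has weight at most $r_2$, so some subset of $J$ has weight $s\in[r_2/2,r_2]$. Send this subset to $0$ and the rest of $J$ to $1$. The weights $(1+s,\,r_a+\rho-s,\,r_d)$ are nonincreasing, and hence $Zf(T)\le1+s\le B$.

\emph{Case 6: $b<\frac12$ and $a=1$.} Let $\theta=\delta$ and $\epsilon=\delta(1-\Sigma)/(r_c+r_d)$. Take $\psi\equiv1$ and
\[
\psi'_1=1+\delta,\qquad \psi'_c=\psi'_d=1-\epsilon,\qquad \psi'_j=1-\delta r_j\quad(j\in J).
\]
Then (a) and (c) hold with equality. From $\Sigma<\delta\le r_d\le r_c<\frac12$ we get $\delta/2\le\epsilon\le\frac12$. This gives (d). It also gives $\psi'_k\le1-\delta r_k$ for all $k\ne1$, which together with $\delta\le r_2$ implies (b).
\end{proof}

\subsection{The majorization inequality}

\begin{theorem}\label{thm:lattice}
If $(f,g)$ is balanced, then $f\prec p$.
\end{theorem}

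\begin{proof}
We prove $f(T)\le P_m$ for $|T|=m$ by induction on $m$, for all $p$ at once. Separated sets are covered by Corollary~\ref{cor:collapse} and Lemmas~\ref{lem:three} and~\ref{lem:two}. If two points of $T$ differ by $e_a-e_b$, merge $a$ with $b$. The image of $T$ has at most $m-1$ points. By induction, $f(T)$ is at most the total mass of the $m-1$ heaviest blocks. These contain at most $m$ labels.
\end{proof}

\section{Symmetrization in abelian groups}\label{sec:abelian}

\subsection{Affinely independent atoms}

We first recall how majorization controls entropy. If a probability sequence $q$ satisfies $q\prec p$, then $\sum_j\min(q_j,\tau)\ge\sum_j\min(p_j,\tau)$ for all $\tau>0$. Integrating against $d\tau/\tau$ over $(0,1)$ gives $H(q)\ge H(p)$. If $H(q)=H(p)<\infty$, the two sums agree for every $\tau$, so the positive entries of $q$ are those of $p$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
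Let $\nu$ be the law of $Y$. For a finitely supported integer vector $k$, put $\phi(k)=\sum k_ax_a$, and call $\sum k_a$ its level. By affine independence, $\phi$ is injective on each level. Let $\Lambda$ be the image of level $0$, and let $C=y+\Lambda$ be a coset with $\nu(C)>0$. Define
\[
f(k)=\frac{\nu(y+\phi(k))}{\nu(C)}\ \text{ on level }0,\qquad g(k)=\frac{\nu(-y-\phi(k))}{\nu(C)}\ \text{ on level }2,
\]
and let both be zero elsewhere. The symmetry equations $\sum_ap_a\nu(w-x_a)=\sum_ap_a\nu(-w-x_a)$ become \eqref{eq:bal}, and summing them shows that $g$ is a PMF.

If there are finitely many atoms, Lemma~\ref{lem:zeros} and Theorem~\ref{thm:lattice} give $f\prec p$. If there are infinitely many, fix $m$ and merge all labels $a\ge n$, where $n\ge m+2$ is so large that their total mass is at most $p_m$. This preserves \eqref{eq:bal} and $P_m$, so again $f\prec p$. Summing over the cosets that meet a given finite set proves $\nu\prec p$.

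Now suppose that there are $n<\infty$ atoms and $H(Y)=H(X)$. The case $n=1$ is trivial, so let $n\ge2$. Then $\nu$ has exactly $n$ atoms, with masses $p$. Each coset of positive mass contains at least $n$ atoms, so there is only one such coset. We obtain the identity of Laurent polynomials
\[
\hat f(z)\,\hat p(z)=\hat g(z)\,\hat p(z^{-1}).
\]
The factors $\hat p(z)$ and $\hat p(z^{-1})$ are irreducible, and they are associates only for the fair coin. Hence $\hat p(z^{-1})$ divides $\hat f$.

The Newton polytope of $\hat f$ therefore has the simplex with vertices $-e_a$ as a Minkowski summand. Having at most $n$ vertices, it is itself an $(n-1)$-simplex. Nontrivial summands of a simplex are homothetic to it, so $\hat f=z^v\sum_ac_az_a^{-k}$ for some integer $k\ge1$. For $n\ge3$ this Fermat polynomial is irreducible, which forces $k=1$ and $c=p$. For $n=2$, divisibility gives $c_1/c_2=(p_1/p_2)^k$, and $\{c_1,c_2\}=\{p_1,p_2\}$ again forces $k=1$.

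Thus $Y$ has the law of $s-X$ for some $s$. The difference of two independent copies of $X$ is symmetric and has its unique largest atom at $0$. Its translate by $s$ is therefore symmetric exactly when $2s=0$.
\end{proof}

\subsection{From infinite to finite groups}

The next lemma does not require commutativity. It holds because moving a small mass $\eta$ to new atoms adds entropy of order $\eta\log(1/\eta)$, which outweighs any linear saving.

\begin{lemma}[Transfer]\label{lem:transfer}
Fix $p=(p_1,\dots,p_n)$. For each $N$, let $\mu_N=\sum_ap_a\delta_{x_{N,a}}$ be a law with $n$ distinct atoms on a group $G_N$. Let $G^*$ be the ultraproduct of the $G_N$ along a nonprincipal ultrafilter $\mathcal U$, and let $\mu^*=\sum_ap_a\delta_{x_a}$ be the corresponding law on $G^*$. If every discrete symmetrizer of $\mu^*$ is majorized by $p$, then $\mu_N$ is resistant for $\mathcal U$-almost all $N$.
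\end{lemma}

\begin{proof}
Otherwise, for $\mathcal U$-almost all $N$ there is a symmetrizer $\nu_N$ with $H(\nu_N)<H(p)$. List its masses as $q_{N,1}\ge q_{N,2}\ge\cdots$, located at points $y_{N,j}$, padding with zero masses if necessary. Since $q_{N,j}\le1/j$, we have $\sum_{j>k}q_{N,j}\le H(p)/\log k$.

Thus the limits $q_j=\lim_{\mathcal U}q_{N,j}$ sum to $1$. Let $y_j\in G^*$ be the class of $(y_{N,j})_N$, and put $\nu^*=\sum_jq_j\delta_{y_j}$. Then $\nu^*(w)=\lim_{\mathcal U}\nu_N(w_N)$ for every $w=(w_N)$. Each symmetry equation has finitely many terms, so $\nu^*$ symmetrizes $\mu^*$. Fatou's lemma gives $H(q)\le H(p)$, and $q\prec p$ by hypothesis. Hence $q=p$.

For $c\in\R^n$ let $\omega_c=\sum_{j,a\le n}c_jp_a\delta_{y_jx_a}$, and define
\[
\|c\|=\Big|\sum_jc_j\Big|+\sum_w|\omega_c(w)-\omega_c(w^{-1})| .
\]
This is a norm. Indeed, if $\|c\|=0$ and $c\ne0$, then the masses $p\pm\epsilon c$ on $y_1,\dots,y_n$ both give symmetrizers for small $\epsilon$. By strict concavity, one of them has entropy less than $H(p)$, which is impossible.

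For $\mathcal U$-almost all $N$, the coincidences among the finitely many elements $(y_jx_a)^{\pm1}$, $j,a\le n$, are the same in $G_N$ as in $G^*$. So the norm can be computed in $G_N$, and $\sum_jp_j\delta_{y_{N,j}}$ symmetrizes $\mu_N$. Put $\eta=\sum_{j>n}q_{N,j}$. Comparing this symmetrizer with $\nu_N$ gives $\|(q_{N,j}-p_j)_{j\le n}\|\le3\eta$. Now $\eta\to0$ along $\mathcal U$, and every mass beyond the $n$th is at most $\eta$. So, with $C$ independent of $N$,
\[
H(\nu_N)\ge H(p)-C\eta+\eta\log(1/\eta)\ge H(p)
\]
for $\mathcal U$-almost all $N$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Bh}]
Suppose that for every $h$ there is a nonresistant law with masses $p$ on a $B_h$ set. In an ultraproduct the atoms become affinely independent, so Theorem~\ref{thm:main} and Lemma~\ref{lem:transfer} give a contradiction. For random points of $\Z_N$, each of the finitely many forbidden relations has probability at most $h/N$.
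\end{proof}

\section{Symmetrization in nonabelian groups}\label{sec:nonabelian}

\subsection{General observations}

Let $\F$ be the free group on $n$ generators. For $v\in\F$, let $[v]\in\Z^n$ be its vector of exponent sums, and let $v(x)$ be its value at $x\in G^n$. Let $\Gamma$ be the subgroup generated by $x_1,\dots,x_n$. We say that $u$ \emph{inverts} $w$ if $uwu^{-1}=w^{-1}$. For $u\in G$, consider the subgroup
\[
\Delta_u=\{(v,v')\in\F\times\F:\ u\,v(x)\,u^{-1}=v'(x)\}.
\]
We use three conditions on $x$, required for all $u\in G$ and all $a\ne b$.
\begin{enumerate}[(I)]
\item If $(v,v')\in\Delta_u$, then $[v']=\pm[v]$.
\item If $u$ inverts $x_ax_b^{-1}$ and $(v,v')\in\Delta_u$, then $[v]\in\Z(e_a-e_b)$.
\item If $u$ inverts $x_ax_b^{-1}$, then $u^{-1}\notin\Gamma u\Gamma$.
\end{enumerate}

A group is never the union of two proper subgroups. So under (I), either $[v']=[v]$ throughout $\Delta_u$, or $[v']=-[v]$ throughout $\Delta_u$. Moving $u$ within its double coset $\Gamma u\Gamma$ only conjugates $\Delta_u$. We call the double coset \emph{positive} if the first alternative holds, and \emph{negative} otherwise.

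\begin{proposition}\label{prop:cosets}
Suppose $x$ satisfies {\rm(I)} and {\rm(II)}, and $p$ is not the fair coin. If $p$ is uniform or $x$ satisfies {\rm(III)}, then every symmetrizer $\nu$ of $\sum_ap_a\delta_{x_a}$ is majorized by $p$.
\end{proposition}

\begin{proof}
Let $\check\nu$ be the image of $\nu$ under inversion. The symmetry equations read
\begin{equation}\label{eq:nonab}
\sum_ap_a\,\nu(wx_a^{-1})=\sum_bp_b\,\check\nu(x_bw).
\end{equation}
Let $\Omega=\Gamma u\Gamma$ have positive mass. Summing over $w\in\Omega$ gives $\nu(\Omega)=\check\nu(\Omega)=\nu(\Omega^{-1})$. Let $f$ and $g$ be $\nu$ and $\check\nu$ conditioned on $\Omega$. We have two ways to bound $f$.

\emph{Projection.} Suppose a permutation $\sigma$ of the labels preserves $p$, and $[v]=\sigma[v']$ throughout $\Delta_u$. Then
\[
\alpha(x)\,u\,\beta(x)\longmapsto\sigma[\alpha]+[\beta]\qquad(\alpha,\beta\in\F)
\]
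is a well-defined map $\Omega\to\Z^n$. Summing \eqref{eq:nonab} over its fibres shows that the images of $f$ and $g$ satisfy \eqref{eq:bal}. By Lemma~\ref{lem:zeros} and Theorem~\ref{thm:lattice}, $f\prec p$. With $\sigma$ the identity, this settles all positive double cosets.

\emph{Counting.} Suppose that for all $y,y'\in\Omega$ the equation $x_byx_a=y'$ has at most $r$ solutions $(a,b)$. Sum \eqref{eq:nonab} over $w\in E=\bigcup_aTx_a$. For each $y'$, at most $r|T|$ labels $b$ have $x_b^{-1}y'\in E$. Therefore
\begin{equation}\label{eq:mult}
f(T)\le P_{r|T|}.
\end{equation}

Now let $\Omega$ be negative. If $(a,b)$ and $(a',b')$ are distinct solutions of $x_byx_a=y'$, then $a\ne a'$ and
\[
y\,x_ax_{a'}^{-1}y^{-1}=x_b^{-1}x_{b'} .
\]
Negativity forces $b=a$ and $b'=a'$, and then $x_ay$ inverts $x_ax_{a'}^{-1}$. A third solution would make $x_ay$ invert some $x_ax_{a''}^{-1}$ as well, contrary to (II). So \eqref{eq:mult} holds with $r=2$.

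Call a double coset \emph{exceptional} if it contains an element $u$ inverting some $x_ax_{a'}^{-1}$ with $a\ne a'$. Exceptional double cosets are negative, and their inverses are exceptional. For a negative double coset that is not exceptional, \eqref{eq:mult} holds with $r=1$, so $f\prec p$.

Finally let $\Omega$ be exceptional. If $p$ is uniform, then by (II) the projection argument applies with $\sigma$ the transposition of $a$ and $a'$. If (III) holds, then $\Omega$ and $\Omega^{-1}$ are disjoint and have equal mass. Conditionally on their union, a set with $m_1$ points in one and $m_2$ in the other has mass at most
\[
\tfrac12(P_{2m_1}+P_{2m_2})\le P_{m_1+m_2},
\]
by concavity of $m\mapsto P_m$.

We have partitioned $G$ into countable sets on each of which $\nu$ is zero or has conditional law majorized by $p$. Hence $\nu\prec p$.
\end{proof}

\begin{lemma}\label{lem:real}
On a strongly real group, every two-point law has a constant symmetrizer, and so is not resistant.
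\end{lemma}

\begin{proof}
Let $u^2=1$ with $u$ inverting $x_1^{-1}x_2$, and put $y=ux_1^{-1}$. Both $yx_1$ and $yx_2$ are their own inverses.
\end{proof}

\subsection{Compact connected Lie groups}

\begin{proof}[Proof of Theorem~\ref{thm:Lie}]
We first show that (i) implies (ii). Lemma~\ref{lem:real} excludes strongly real groups. Suppose that $\g=\su(2)^k$, so that $G$ is a quotient of $SU(2)^k$. Any two unit quaternions are inverted by a pure unit quaternion orthogonal to their imaginary parts. Hence, for any $x_1,x_2,x_3\in G$, some $u$ inverts both $x_1^{-1}x_2$ and $x_1^{-1}x_3$, and so does $u^{-1}$. The uniform law on $\{ux_1^{-1},u^{-1}x_1^{-1}\}$ then symmetrizes every law on these three points. It has entropy at most $\log2$, so no uniform three-point law is resistant.

For the remaining assertions we verify the hypotheses of Proposition~\ref{prop:cosets} almost everywhere.

\emph{Linearization.} Embed $G$ in a unitary group. By averaging and the Stone--Weierstrass theorem, invariant polynomials separate the orbits of simultaneous conjugation on $G^2$. So for fixed words, the condition that $(v_1(x),v_2(x))$ be conjugate to $(v_1'(x),v_2'(x))$ is real-analytic in $x$. Since $G^n$ is connected, it holds either on a null set or everywhere. We discard these countably many null sets.

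If the condition holds everywhere, substitute $x_a=\exp(s\xi_a)$, let $s\to0$, and pass to a convergent subsequence of conjugating elements. It follows that for all $\xi_1,\dots,\xi_n\in\g$ there is a $u\in G$ with
\begin{equation}\label{eq:lin}
\Ad_u\sum_a[v_j]_a\xi_a=\sum_a[v_j']_a\xi_a\qquad(j=1,2).
\end{equation}

\emph{Condition (I).} Take $v_1=v_2=v$, $v_1'=v_2'=v'$ and $\xi_a=k_a\xi$ with $\xi\ne0$. Comparing invariant norms in \eqref{eq:lin} gives $|k\cdot[v]|=|k\cdot[v']|$ for all $k\in\R^n$. Hence $[v']=\pm[v]$.

\emph{Condition (II), when $\g$ is not a sum of copies of $\su(2)$.} If (II) fails, the double coset concerned is negative. So \eqref{eq:lin} holds with $[v_1],[v_2]$ linearly independent and $[v_j']=-[v_j]$. Thus any two vectors of $\g$ are negated by a common $\Ad_u$. In particular $\g$ has trivial centre.

Let $\g$ have rank $r$ and $k$ positive roots, and fix a regular $\xi$. The elements $u$ negating $\xi$ form a coset of a maximal torus, which has dimension $r$. Each such $\Ad_u$ anticommutes with $\ad\xi$, and $\ad\xi$ is invertible on the $2k$-dimensional complement of its kernel. So the $(-1)$-eigenspace of $\Ad_u$ has dimension at most $r+k$. These eigenspaces form a semialgebraic family covering $\g$, whence
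\[
r+2k\le r+(r+k).
\]
Thus $k\le r$. Every positive root is then simple, and $\g=\su(2)^r$, a contradiction. This already proves the assertion about uniform laws.

\emph{Condition (III), when $G$ is not strongly real.} Almost surely $x_ax_b^{-1}$ generates a dense subgroup of a maximal torus $K$. If $u$ inverts this element, it inverts all of $K$. Then $\Ad_u$ is $-1$ on the Lie algebra of $K$ and is a reflection on each real root plane. Hence $z=u^2$ is central. It lies in $K$ and is therefore inverted by $u$, so $z^2=1$. Also $z\ne1$, since otherwise conjugacy of maximal tori would make $G$ strongly real.

If $u^{-1}=zu$ equals $\alpha(x)u\beta(x)$, then $\beta(x)$ is conjugate to $z\alpha(x)^{-1}$. For fixed $z,\alpha,\beta$ this analytic condition fails at $x=(1,\dots,1)$, so it holds only on a null set. There are only finitely many central involutions $z$, and (III) follows.
\end{proof}

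\subsection{Symmetric groups}

Let $x_1,\dots,x_n$ be independent and uniform in $S_N$, and let $N\to\infty$. We use two results on words in random permutations. The first goes back to Nica \cite{Nica}; both are contained in the work of Puder and Zimhoni \cite[Theorems 1.14 and 1.15]{PZ}.
\begin{enumerate}
\item[(R1)] If $r\in\F\setminus\{1\}$ is not a proper power, the numbers of $j$-cycles of $r(x)$, for $j$ in any fixed finite set, converge in law to independent Poisson variables $Z_j$ with means $1/j$.
\item[(R2)] If nontrivial $v,v'\in\F$ are not conjugate into a common cyclic subgroup, the numbers of fixed points of $v(x)$ and $v'(x)$ converge jointly in law to independent variables.
\end{enumerate}

\begin{lemma}\label{lem:words}
If $v'$ is conjugate in $\F$ to neither $v$ nor $v^{-1}$, then $v(x)$ and $v'(x)$ are conjugate in $S_N$ with probability tending to zero.
\end{lemma}

\begin{proof}
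By (R1), a nontrivial word has a number of fixed points that is bounded in probability. This settles the case where one word is trivial. Otherwise write $v=r^k$ with $k\ge1$ and $r$ not a proper power.

Suppose first that $v'$ is not conjugate to a power of $r$. If $v(x)$ and $v'(x)$ are conjugate, their $M$th powers have equally many fixed points. By (R1) and (R2), the limiting probability of the latter event is at most the largest atom of $\sum_{j\mid kM}jZ_j$. This variable is compound Poisson, with positive jumps and rate $\lambda=\sum_{j\mid kM}1/j$. Conditioning on the sequence of jump sizes bounds its atoms by the largest atom of a Poisson variable of mean $\lambda$. This bound tends to zero as $M$ runs through the factorials.

Otherwise we may assume that $v'=r^{k'}$ with $1\le k'<k$. For a prime $q>k$, consider the event that $r(x)$ has a cycle of length $qk$ and none of length $qj$ with $j\mid k'$. On this event $v(x)$ has a $q$-cycle and $v'(x)$ does not. By (R1), these events are independent in the limit, with probabilities asymptotic to $1/(qk)$. Since $\sum1/q$ diverges, the lemma follows.
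\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:SN}]
Reversing each cycle of a permutation shows that $S_N$ is strongly real, so the first assertion follows from Lemma~\ref{lem:real}.

Suppose the second assertion fails. Along a subsequence of $N$, nonresistant tuples then have probability bounded away from zero. By Lemma~\ref{lem:words}, we can choose such tuples so that each fixed pair $v,v'$ covered by the lemma eventually has nonconjugate values. In an ultraproduct $G^*$, the resulting tuple $x$ satisfies
\begin{equation}\label{eq:star}
v(x)\text{ is conjugate to }v'(x)\text{ in }G^*\quad\Longrightarrow\quad v'\text{ is conjugate to }v^{\pm1}\text{ in }\F .
\end{equation}
In particular $x$ satisfies (I) and generates a free group, which we identify with $\F$. By Proposition~\ref{prop:cosets} and Lemma~\ref{lem:transfer}, we reach a contradiction once we verify (II).

Let $u$ invert $w=x_ax_b^{-1}$, and let $uvu^{-1}=v'$ with $v,v'\in\F$. We show that $v$ is a power of $w$. If it is not, then neither is $v'$. The element $u$ conjugates
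\[
\omega=w^Mv\,w^{2M}v\,w^{3M}v\qquad\text{to}\qquad\omega'=w^{-M}v'\,w^{-2M}v'\,w^{-3M}v' .
\]
Choose a free basis containing $w$, and let $M$ be large. The cyclic reductions of $\omega$, $\omega^{-1}$ and $\omega'$ each contain exactly three long maximal powers of $w$. Up to errors bounded independently of $M$, their exponents in cyclic order are
\[
(M,2M,3M),\qquad(-3M,-2M,-M),\qquad(-M,-2M,-3M).
\]
The last triple is not a rotation of either of the others. This contradicts \eqref{eq:star}.
\end{proof}

\section{Remarks}\label{sec:remarks}

Some hypothesis on the atoms is needed in Theorem~\ref{thm:main}. A single relation $x_1+x_4=x_2+x_3$ allows the law to be the convolution of a fair coin with a biased one, and the reflected biased coin is then a cheaper symmetrizer.

In Theorem~\ref{thm:Bh}, the number $h$ must depend on $p$. Madiman and Pollard \cite{MP} showed that for odd $k\ge3$, laws on $\{\pm1\}\subset\Z_k$ sufficiently close to the fair coin are not resistant, although $\{\pm1\}$ is a $B_{k-1}$ set. Our compactness argument gives no explicit value of $h(p)$. For the same reason, Theorem~\ref{thm:SN} gives no explicit range in which $n$ may grow with $N$.

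On strongly real Lie groups and on symmetric groups, we have proved generic resistance only for uniform masses. The proof of Proposition~\ref{prop:cosets} confines any obstruction to the exceptional double cosets. It would be interesting to determine exactly which mass vectors resist there.

\end{document}
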